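# Separating wear from stress without a model for wear: identification and minimax rates in the latent state hazard model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent state hazard model writes the failure rate of a machine as a wear term plus a transient function of its current covariates. We ask whether the two can be separated when wear is only assumed to be bounded and nondecreasing. It may be hidden, different for every unit, and arbitrarily dependent on the covariates.

For continuous covariates and a bounded continuous observed hazard, a submartingale condition characterizes the transient terms compatible with data recorded up to failure. For covariates whose increments over time $h$ have exact order $h^H$, under density and tail conditions, we find the minimax rates. If $H\ne1/2$, a nonconstant log-linear transient term and the probability of failing from wear are estimable from $N$ lifetimes at rate $N^{-(1-H)/2}$. The diffusive case $H=1/2$ is exceptional. Its rate is $\min\{1,N^{-1/4}+(N\tau)^{-1/2}\}$, where $\tau$ is the time for which covariates are recorded *after* failure. We also find the minimax rates for the gradient of a nonparametric transient term, assuming the gradient is Hölder, and at least Lipschitz when $H=1/2$.

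## 1. Introduction

An operator who sees a high risk of failure needs to know where it comes from. A worn turbine should be repaired, while a sound turbine in bad weather may only need to wait. Moghaddass and Rudin (2015) introduced the latent state hazard model to make this distinction. Its hazard is

$$\lambda_t=\mu_t+g(X_t),\tag{1}$$

where $X_t$ is the vector of sensor readings, $g$ is the transient effect of stress, and the wear $\mu_t$ never decreases. Their aim was to separate the two terms under minimal distributional assumptions. To fit the model, however, they took $g$ to be log-linear and $\mu$ to be the time integral of a log-linear function of $X$.

Real wear also depends on manufacturing defects, past repairs and unrecorded shocks. Moreover, as those authors observe, a temperature spike can be a symptom of wear as well as a cause of it. We therefore drop the formula for $\mu$ and keep only boundedness and monotonicity. Each unit then has its own unknown function and contributes at most one failure. The main results are as follows.

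1. *Identification.* When the covariates and the observed hazard are continuous, and the latter is bounded, Theorem 1 describes exactly which bounded continuous $g$ are compatible with data recorded up to failure. With diffusive covariates, a fleet with no wear can produce the same data as a fleet with no transient risk.

2. *Separation is possible for $H\neq1/2$.* Suppose the increments of $X$ have exact order $h^H$, in the sense of condition (R) below. Then an estimator that solves small linear systems recovers a Hölder gradient $\nabla g$ at the minimax rate. It uses nothing recorded after failure (Theorem 2).

3. *At $H=1/2$, data after failure are needed.* Without them, no estimator is consistent throughout the class. For $\nabla g$ at least Lipschitz, we find the minimax risk, up to constants, for every sample size and every length of the post-failure record (Theorem 2).

4. *The latent term.* When $g$ is log-linear with nonzero slope, we find the minimax rates for its coefficients and for the probability of failing from wear (Theorem 3).

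Section 2 reviews related work, Section 3 defines the model, and Section 4 gives the estimators and results. The proofs of the theorems are in the appendices.

## 2. Related work

The relevant literature falls into three groups.

The first specifies the hazard as a function of observed covariates. It includes additive-multiplicative models [Lin and Ying (1995), Martinussen and Scheike (2002)], nonparametric additive hazards [Bischofberger et al. (2023)] and the model of Moghaddass and Rudin (2015). The last paper deduces identifiability from convexity of its loss, which does not hold. For one unit failing in the first period, with unit baselines, zero slopes and intercepts $s$ and $-s$, the loss is $-\log(1-e^{-2\cosh s})$. This has a strict maximum at $s=0$. We do not use the results of that paper.

The second group treats hidden heterogeneity. It is classical that the observed hazard is the conditional mean of the hidden hazard among survivors; see Yashin and Manton (1997). Identification has been studied for structured heterogeneity, such as a time-constant frailty [Honoré (1990)] or accumulating Lévy shocks [Botosaru (2013)]. Theorem 1 solves the converse of the filtering problem for unstructured monotone wear. Its construction uses a multiplicative decomposition, as in the construction of default times by Jeanblanc and Song (2011). It is also related to the intertwinings of Rogers and Pitman (1981).

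The third group removes confounding by local comparisons. The case-crossover design compares exposure at failure with earlier exposure [Maclure (1991)], or with earlier and later exposure [Navidi (1998)]. Shahn, Hernán and Robins (2021) justify it under assumptions that exclude post-baseline confounding and exposure trends. Datta and Stein (2025) use differencing to estimate a slope between confounded Gaussian fields, and Huang (2026) gives extensions and minimax rates. Those two papers observe a response throughout the domain, whereas we observe at most one event per unit.

Our estimator borrows the idea of local comparison. Its instruments for $H\ne1/2$ come from the variance-ratio identity [Lo and MacKinlay (1988)]. They exploit the predictability behind arbitrage with fractional Brownian motion [Rogers (1997)].

To our knowledge, the identified set, the minimax rates and the exceptional role of $H=1/2$ under arbitrary monotone wear are new.

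## 3. The latent state hazard model with arbitrary wear

We use the following notation.

- $N$: the number of independent, identically distributed units, each followed over $[0,1]$.
- $X$: a continuous covariate process in $\mathbb R^d$, with natural filtration $(\mathcal F_t)$.
- $\mu$: an unobserved, right-continuous, nondecreasing process with values in $[0,V]$, where $V>0$ is fixed.
- $g$: a bounded, continuous, nonnegative function on $\mathbb R^d$.
- $T$: the failure time, with $T=\infty$ for a unit that survives past time 1.
- $\mathcal X=[0,1]^d$: the covariate region of interest.

A *model* consists of $g$ and any joint law of $(X,\mu)$. With $\lambda$ as in (1),

$$P(T>t\mid X,\mu)=S_t:=\exp\Big(-\int_0^t\lambda_s\,ds\Big),\qquad 0\le t\le1.$$

For a fixed $\tau\in[0,1]$, the record of a unit is

$$O^\tau=\big(T,\ (X_t)_{t\le(T+\tau)\wedge1}\big).$$

Ordinary survival data have $\tau=0$. Taking $\tau>0$ is meaningful for covariates, such as the weather, that the failure does not alter.

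For the rates, but not for Theorem 1, we need a condition on the marginal law of $X$. Fix $H\in(0,1)$ and $K>1$.

**Condition (R).** For each $t\le1/2$, the law of $X_t$ has a density on $\mathcal X$ lying between $1/K$ and $K$. For $t\le s<s'\le1$, the normalized increment $Z=(X_{s'}-X_s)/(s'-s)^H$ satisfies

$$E[(v^\top Z)^2\mid X_t=x]\ge1/K,\qquad E[e^{|Z|/K}\mid X_t=x]\le K$$

for all unit vectors $v$ and almost every $x\in\mathcal X$.

No Markov, Gaussian or stationarity assumption is made. The dependence between $X$ and $\mu$ remains unrestricted.

As an example, let $Q_H$ be the law of a standard normal vector plus an independent $d$-dimensional fractional Brownian motion of index $H$. Given $X_t=x\in\mathcal X$, the coordinates of $Z$ are independent normals with means in $[-1,1]$ and variances in $[1/2,1]$. So there is a $K_0=K_0(d,V)$ such that (R) holds with $K=K_0$ for every law whose density relative to $Q_H$ lies in $[e^{-V},e^V]$. We take $K\ge K_0$ throughout.

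## 4. Properties and inference

### 4.1. Identification

Ordinary survival data are described by a law $Q$, which governs how the covariates of surviving units evolve, and by the hazard $\ell_t$ given the covariate history. Formally, let $Q$ be any law on continuous paths, and let $\ell$ be a bounded, nonnegative, continuous, adapted process. Write $P^\tau_{Q,\ell}$ for the law of $O^\tau$ when $X\sim Q$ and $T$ has hazard $\ell$ given $X$.

**Theorem 1.** *Let $g$ be bounded, continuous and nonnegative, and put $m_t=\ell_t-g(X_t)$. There is a model with transient term $g$ in which $O^0$ has law $P^0_{Q,\ell}$ if and only if, under $Q$, we have $0\le m\le V$ and*

$$\Xi_t=m_t+\int_0^tm_s(V-m_s)\,ds\quad\text{is a submartingale.}\tag{2}$$

*In every such model, $m_t=E[\mu_t\mid\mathcal F_t,T>t]$ for $t<1$. If such a model exists, there is one in which $\mu$ takes only the values $0$ and $V$, and the law of $X$ has a density in $[e^{-V},e^V]$ relative to $Q$.*

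Thus, in this setting, the bounds on $m$ and condition (2) are everything that bounded monotone wear implies for ordinary survival data. In particular, the best predictor $m$ of the wear need not be monotone.

**Corollary 1.** *(i) If $g$ and $\tilde g$ are both compatible with $P^0_{Q,\ell}$, then $(g-\tilde g)(X)$ is a $Q$-semimartingale.*

*(ii) Let $X$ be an Itô process with bounded coefficients. Let $f$ be bounded, with two bounded continuous derivatives and $\inf f>0$. For $V$ large enough, the model with $\mu=0$ and $g=f$ has the same law of $O^0$ as some model with $g=0$.*

*Proof.* For (i), subtract the two versions of (2). For (ii), $m=f(X)$ has bounded drift, while $m(V-m)\ge(\inf f)(V-\sup f)$. Hence (2) holds for large $V$. ∎

In the first model of (ii), the sensor reading causes the risk. In the second, it only reveals hidden damage. Part (i) suggests that this ambiguity disappears for covariates that are not semimartingales, and the estimator below makes use of that.

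### 4.2. Model training

Choose an integer $J$, a lag $h\le1/(2J)$ and a truncation level $R$. For $t\in[0,1/2]$, put

$$t_j=t+jh,\qquad Z_j(t)=h^{-H}(X_{t_j}-X_t),\qquad [z]=z\,1\{|z|\le R\}.$$

For the step from $t_{j-1}$ to $t_j$, $1\le j\le J$, we use the following instrument.

- If $H\ne1/2$, take $W_j=\operatorname{sign}(2H-1)\,[Z_{j-1}]$.
- If $H=1/2$, take $J=1$ and $W_1=[Z_1]$, and require $h\le\tau$.

Let $F$ be a bounded vector field supported in $\mathcal X$. Put $a_j(t)=F(X_t)^\top W_j(t)$ for $t\in[0,1/2]$, and $a_j(t)=0$ otherwise. Define

$$U(F)=h^{-H}\sum_{j=1}^J\{a_j(T-jh)-a_j(T-(j-1)h)\},$$

$$B(F,f)=h^{-H}\sum_{j=1}^J\int_0^{1/2}a_j(t)\,1\{T>t_j\}\,\{f(X_{t_j})-f(X_{t_{j-1}})\}\,dt.$$

These are functions of $O^0$ when $H\ne1/2$, and of $O^h$ when $H=1/2$. Write $\hat U$ and $\hat B$ for their averages over the units.

Over a step of length $h$, monotone wear changes by $O(h)$ on average, while the covariates move by order $h^H$. As a result, $U(F)-B(F,g)$ has mean $O(h^{1-H})$ whatever the wear process is. We estimate $g$ by setting such moments to zero.

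**Algorithm 1.** The inputs are $J,h,R$, a degree $k\ge1$, a width $b$ with $1/b$ an integer, and a bound $\Lambda$ on the first partial derivatives of $g$.

1. Divide $\mathcal X$ into cubes $I$ of side $b$, and choose a corner $x_I$ of each.
2. For each $I$ and each multi-index $l$ with $1\le|l|\le k$, put $\phi_l(x)=b\{(x-x_I)/b\}^l$ and $F_l=1_I\nabla\phi_l$.
3. Solve the linear system $\sum_{l'}\hat B(F_l,\phi_{l'})\hat\beta_{l'}=\hat U(F_l)$. If it is singular, set $\hat\beta=0$.
4. On $I$, let $\hat\gamma(x)$ be the projection of $\sum_l\hat\beta_l\nabla\phi_l(x)$ onto $[-\Lambda,\Lambda]^d$.

### 4.3. Minimax rates

A constant can in general be moved between $\mu$ and $g$, so our nonparametric target is $\nabla g$.

Let $r>0$ and $k=\lceil r\rceil$. Let $\mathcal G_r$ be the set of nonnegative $g$ whose derivatives of orders $0,\dots,k$ are bounded by $\Lambda$, and whose derivatives of order $k$ are $(1+r-k)$-Hölder with constant $\Lambda$. Thus $\nabla g$ has smoothness $r$. Define

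$$\mathcal R_N(\tau)=\inf_{\hat\gamma}\ \sup\ E\int_{\mathcal X}|\hat\gamma-\nabla g|\,dx.$$

The infimum is over estimators based on $N$ records $O^\tau$. The supremum is over all models satisfying (R) with $g\in\mathcal G_r$. Negative powers of zero are read as $\infty$.

**Theorem 2.** *The following hold for all $N\ge1$ and $\tau\in[0,1]$, with constants depending only on $d,H,r,K,V,\Lambda$.*

*(i) If $H\ne1/2$ and $r>0$, then*

$$\mathcal R_N(\tau)\asymp N^{-r/(2q+d)},\qquad q=\max\Big\{r+1,\ \frac r{1-H}\Big\}.$$

*(ii) If $H=1/2$ and $r\ge1$, then*

$$\mathcal R_N(\tau)\asymp\min\big\{1,\ N^{-r/(4r+d)}+(N\tau)^{-r/(2r+d)}\big\}.$$

*Algorithm 1, suitably tuned, attains these rates whenever they are less than 1.*

For $r\le(1-H)/H$, the rate in (i) is Stone's (1982) rate for a gradient. The proof shows that it cannot be improved even if the wear is a known constant. In that range, arbitrary hidden wear costs nothing in rate.

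We now return to the log-linear transient term

$$g_\theta(x)=\exp\{\alpha_0+\alpha^\top\chi(x)\},\qquad\theta=(\alpha_0,\alpha)\in\Theta.$$

Here $\chi$ is a known bounded map, with two bounded continuous derivatives, that equals the identity on $\mathcal X$. It serves to keep the hazard bounded. The set $\Theta\subset\mathbb R\times(\mathbb R^d\setminus\{0\})$ is compact with nonempty interior.

For a known progressively measurable weight $w$ with $|w|\le1$, put

$$\pi_w=E\int_0^{T\wedge1}w_t\,\mu_t\,dt.$$

If the two terms of (1) are read as competing causes, $\pi_1$ is the probability of failing from wear. Other weights restrict attention to chosen ages or sensor histories, such as the periods when an alarm is on.

**Theorem 3.** *Consider all models satisfying (R) with $g=g_\theta$, $\theta\in\Theta$. The minimax mean absolute errors for $\theta$ and for $\pi_1$ are both of order*

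$$\rho_N(\tau)=\begin{cases}N^{-(1-H)/2},&H\ne1/2,\\ \min\{1,\ N^{-1/4}+(N\tau)^{-1/2}\},&H=1/2,\end{cases}$$

*uniformly in $N\ge1$ and $\tau\in[0,1]$. Every $\pi_w$ can be estimated with error $O(\rho_N(\tau))$.*

For the exponent $H=1/3$ associated with turbulent wind, the rate is $N^{-1/3}$. For $H=1/2$, uniform consistency is possible exactly when $N\tau\to\infty$. A post-failure record of length $N^{-1/2}$ then gives the same rate as the entire path.

## 5. Concluding remarks

Under (R), monotonicity and boundedness can replace a formula for wear. If $H\ne1/2$, ordinary survival data suffice. If $H=1/2$, the separation requires a part of the covariate record that the usual survival likelihood omits.

Theorem 1 also identifies the best predictor of an individual unit's wear as $\ell_t-g(X_t)$. In the setting of Theorem 3, any estimate of the observed hazard therefore yields an estimate of this predictor, with additional error $O(\rho_N(\tau))$. We do not claim to recover the realized wear path of a unit.

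The results assume independent units and continuously recorded covariates, and the tuning uses the constants of the class, including $H$. Adaptive tuning, discrete sampling and the full dependence on $\tau$ when $H=1/2$ and $r<1$ remain open.

## Appendix A: Proof of Theorem 1

Put $\mathcal E_t=\exp(-\int_0^tm_s\,ds)$ and $G_t=(1-m_t/V)\mathcal E_t$.

Since paths are continuous, the events $\{T>t\}\cap A$ with $A\in\mathcal F_t$ form a $\pi$-system generating $\sigma(O^0)$. Also, $\exp(\int_0^tg(X_s)ds)$ is $\mathcal F_t$-measurable and bounded above and below. Hence a model gives the law $P^0_{Q,\ell}$ if and only if

$$E\big[\Phi\,e^{-\int_0^t\mu_s ds}\big]=E_Q[\Phi\,\mathcal E_t]\quad\text{for all $t$ and all bounded $\mathcal F_t$-measurable $\Phi$.}\tag{3}$$

If either $G$ or $\Xi$ is a semimartingale, so is the other, and

$$V\,dG=-\mathcal E\,d\Xi.\tag{4}$$

Both processes are bounded. So (2) holds exactly when $G$ is a $Q$-supermartingale.

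**Necessity.** Fix $s<1$ and a bounded $\mathcal F_s$-measurable $\Phi\ge0$. Taking right derivatives in (3) gives

$$E\big[\Phi\,\mu_te^{-\int_0^t\mu}\big]=E_Q[\Phi\,m_t\mathcal E_t],\qquad s\le t<1.$$

At $t=s$, this and (3) show that $0\le m_s\le V$ and $m_s=E[\mu_s\mid\mathcal F_s,T>s]$. They also give

$$V\,E_Q[\Phi G_t]=E\big[\Phi\,(V-\mu_t)e^{-\int_0^t\mu}\big].$$

The right side is nonincreasing in $t$, so $G$ is a supermartingale. Continuity extends this, and the bounds on $m$, to $t=1$.

**Sufficiency when $m\ge\eta>0$.** Work under $Q$ in the usual augmentation of the filtration. Let $\Xi=m_0+M+A$ be the Doob–Meyer decomposition. Here $M$ is a continuous square-integrable martingale, $A$ is continuous and increasing, and $M_0=A_0=0$. Define

$$D_t=\exp\Big(\int_0^t\frac{dA_s}{m_s}\Big),\qquad L_t=\frac{e^{Vt}m_t\mathcal E_t}{VD_t}.$$

Integration by parts gives

$$dL=\frac Lm\,dM,\qquad e^{-Vt}L\,dD=\frac{\mathcal E}V\,dA.\tag{5}$$

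Since $0<L\le LD\le e^V$, the process $L$ is a martingale.

Define a measure for $(X,\zeta)$, with $\zeta\in[0,1]\cup\{\infty\}$, by

$$Q(dX)\,\{L_1\delta_0(ds)+L_1e^{-Vs}dD_s+G_1\delta_\infty(ds)\},$$

and put $\mu_t=V1\{\zeta\le t\}$.

Fix $t\le t'\le1$ and a bounded $\mathcal F_{t'}$-measurable $\Phi$. For $u\ge t$, write $\tilde D_u=\int_t^ue^{-Vs}dD_s$. The martingale property of $L$, followed by (5) and (4), gives

$$E_Q\Big[\Phi L_1\int_{t'}^1e^{-Vs}dD_s\Big]=E_Q\Big[\Phi\int_{t'}^1L_se^{-Vs}dD_s\Big]=E_Q[\Phi(G_{t'}-G_1)].$$

Consequently,

$$\begin{aligned}E[\Phi\,e^{-V(t-\zeta)};\zeta\le t]&=E_Q[\Phi\,e^{-Vt}D_tL_{t'}],\\ E[\Phi;\zeta>t]&=E_Q[\Phi\,(G_{t'}+L_{t'}\tilde D_{t'})].\end{aligned}\tag{6}$$

At $t'=t$, the two weights on the right add up to $m_t\mathcal E_t/V+G_t=\mathcal E_t$. This proves (3). The case $t=0$, $\Phi=1$ shows that the measure has mass one.

**Sufficiency in general.** Condition (2) persists when $(m,V)$ is replaced by $(m+\eta,V+\eta)$. The construction then gives laws satisfying

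$$E_\eta\big[\Phi\,e^{-(V+\eta)(t-\zeta)^+}\big]=e^{-\eta t}E_Q[\Phi\,\mathcal E_t]$$

for all bounded $\mathcal F_t$-measurable $\Phi$. Taking $t=1$ shows that their $X$-marginals are at most $e^VQ$, so the laws are tight. Any weak limit as $\eta\downarrow0$ satisfies (3) for continuous $\Phi$, and hence for all $\Phi$.

Finally, (3) at $t=1$ places the density of the law of $X$ relative to $Q$ in $[e^{-V},e^V]$. ∎

The same construction bounds the information in the post-failure record.

**Lemma 1.** *Suppose that (2) holds and $\eta\le m\le V$ for some $\eta>0$. Let $P^\tau$ be the law of $O^\tau$ in the model constructed above. Then*

$$\mathrm{KL}(P^\tau\,\|\,P^\tau_{Q,\ell})\le C\tau\,E_Q\langle M\rangle_1,$$

*where $C$ depends only on $\eta$, $V$ and an upper bound for $g$.*

*Proof.* On $\{T=\infty\}$ the two laws agree, by (3). Let $t'=(t+\tau)\wedge1$. By (6), the density of a failure at $t$ together with the path up to $t'$, relative to $dt\otimes Q$, is

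$$e^{-\int_0^tg(X_s)ds}\Big\{(V+g(X_t))\,e^{-Vt}D_tL_{t'}+g(X_t)\,(G_{t'}+L_{t'}\tilde D_{t'})\Big\}.$$

For $u\ge t$, equations (4) and (5) give

$$d(G_u+L_u\tilde D_u)=(L_u\tilde D_u/m_u-\mathcal E_u/V)\,dM_u.$$

Both $L_u\tilde D_u$ and $L_uD_t$ are at most $L_uD_u\le e^V$. The density therefore equals

$$\ell_te^{-\int_0^t\ell}+\int_t^{t'}\xi_{t,u}\,dM_u,\qquad|\xi_{t,u}|\le C.$$

The first term is the density under $P^\tau_{Q,\ell}$, and it is bounded below because $\ell\ge\eta$. By the Itô isometry,

$$\mathrm{KL}\le\chi^2\le C\int_0^1E_Q\big[\langle M\rangle_{(t+\tau)\wedge1}-\langle M\rangle_t\big]dt\le C\tau E_Q\langle M\rangle_1.\qquad∎$$

## Appendix B: Upper bounds

From here on, $c$ and $C$ are positive constants that depend only on the fixed parameters of the class. Write $\bar B=EB$.

### B.1. The moment equations

**Lemma 2.** *Assume (R) and $g\le\Lambda$. There are constants $J,R,h_0$ with the following property. For each $h\le h_0$ and each model, there are a measure $\nu$ of mass at most $C$ and a matrix field $\Gamma$ on $\mathcal X$ with*

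$$\|\Gamma(x)\|\le C,\qquad v^\top\Gamma(x)v\ge c|v|^2\quad\text{for almost every $x$ and all $v$.}$$

*For every cube $I\subset\mathcal X$ of side $b$, every $F$ with $|F|\le1_I$ and every $u\in C^1(\mathbb R^d)$, the following hold.*

*(a) $|EU(F)-\bar B(F,g)|\le Ch^{1-H}\nu(I)$ and $EU(F)^2\le Ch^{-2H}b^d$.*

*(b) If $|\nabla u(x+h^Hz)|\le\omega(1+|z|)^k$ for all $x\in I$ and all $z$, then*

$$|\bar B(F,u)|\le C\omega b^d,\qquad EB(F,u)^2\le C\omega^2b^d.$$

*(c) If $|\nabla u(x+h^Hz)-\nabla u(x)|\le\omega(1+|z|)^k$ for all $x\in I$ and all $z$, then*

$$\Big|\bar B(F,u)-\int_IF^\top\Gamma\,\nabla u\,dx\Big|\le C\omega b^d.$$

*Proof.* Given $(X,\mu)$, the time $T$ has density $S\lambda\le V+\Lambda$ on $[0,1]$. Since $|a_j(t)|\le R1_I(X_t)$, the bound on $EU(F)^2$ follows. Moreover,

$$EU(F)=h^{-H}E\sum_j\int_0^{1/2}a_j(t)\{S_{t_j}\lambda_{t_j}-S_{t_{j-1}}\lambda_{t_{j-1}}\}\,dt.$$

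The expression in braces equals

$$S_{t_j}\{g(X_{t_j})-g(X_{t_{j-1}})\}+S_{t_j}(\mu_{t_j}-\mu_{t_{j-1}})+(S_{t_j}-S_{t_{j-1}})\lambda_{t_{j-1}}.$$

The first term contributes $\bar B(F,g)$, and the last is $O(h)$. The increments of $\mu$ are nonnegative, so (a) holds with

$$\nu(I)=E\int_0^{1/2}1_I(X_t)\{1+h^{-1}(\mu_{t+Jh}-\mu_t)\}\,dt.$$

Pathwise, $\int_0^{1/2}(\mu_{t+Jh}-\mu_t)\,dt\le JhV$. Hence $\nu$ has mass at most $1/2+JV$.

Next, put $\Delta_j=Z_j-Z_{j-1}$. Then

$$h^{-H}\{u(X_{t_j})-u(X_{t_{j-1}})\}=\int_0^1\Delta_j^\top\nabla u\big(X_t+h^H(Z_{j-1}+s\Delta_j)\big)\,ds.$$

By (R), each moment of $\max_j|Z_j|$ given $X_t=x\in\mathcal X$ is bounded. This gives (b), using Cauchy–Schwarz in $t$ for the second moment. It also gives (c), with $\Gamma$ the bounded density defined by

$$\Gamma(x)\,dx=E\int_0^{1/2}1\{X_t\in dx\}\sum_jS_{t_j}W_j\Delta_j^\top\,dt.$$

It remains to bound $v^\top\Gamma v$ from below. Fix a unit vector $v$, put $z_j=v^\top Z_j$, and write $E_x$ for expectation given $X_t=x$. Note that $s_0\le S\le1$, where $s_0=e^{-V-\Lambda}$. Since the density of $X_t$ is at least $1/K$, it suffices to bound

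$$e=E_x\sum_jS_{t_j}(v^\top W_j)(z_j-z_{j-1})$$

from below by a positive constant.

If $H=1/2$, then $e\ge s_0(1/K-C/R)$, and we take $R$ large.

If $H\ne1/2$, replace each $S_{t_j}$ by $S_t$ and remove the truncation. By the bounds on second and third moments, this changes $e$ by at most $C_J(h+1/R)$. Now use the identity

$$2\sum_{j=1}^Jz_{j-1}(z_j-z_{j-1})=z_J^2-\sum_{j=1}^J(z_j-z_{j-1})^2.$$

By (R),

$$\frac{s_0}KJ^{2H}\le E_x[S_tz_J^2]\le2K^3J^{2H},\qquad\frac{s_0}KJ\le E_x\Big[S_t\sum_j(z_j-z_{j-1})^2\Big]\le2K^3J.$$

Because $2H\ne1$, we can fix $J$ so that the difference of these two expectations, multiplied by $\operatorname{sign}(2H-1)$, is at least 4. Then choose $R$ and $h_0\le1/(2J)$ with $C_J(h_0+1/R)\le1$. This gives $e\ge1$. ∎

### B.2. The upper bound in Theorem 2

Suppose that $h\le h_0$ and that $h^H/b$ is at most a sufficiently small constant. Fix a cube $I$. Let $\hat\Sigma=(\hat B(F_l,\phi_{l'}))_{l,l'}$ and $\Sigma=E\hat\Sigma$.

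Lemma 2(c) applies to each $\phi_l$ with $\omega=Ch^H/b$. Gradients of nonconstant monomials are linearly independent, so

$$\beta^\top\Sigma\beta\ge(c-Ch^H/b)\,b^d|\beta|^2\ge\tfrac c2\,b^d|\beta|^2\quad\text{for all }\beta.$$

By Lemma 2(b), $E\|\hat\Sigma-\Sigma\|\le C(b^d/N)^{1/2}$. Hence $\|\hat\Sigma^{-1}\|\le Cb^{-d}$, except on an event of probability at most $C(Nb^d)^{-1/2}$.

Let $p=g(x_I)+\sum_l\beta_l\phi_l$ be the Taylor polynomial of $g$ of degree $k$ at $x_I$. Then $|\beta|\le C$, and $|\nabla(g-p)(x)|\le C|x-x_I|^r$ for all $x\in\mathbb R^d$. Lemma 2(a), together with Lemma 2(b) applied to $g-p$ and to $p$, gives

$$E|\hat U(F_l)-\hat B(F_l,p)|\le C\{b^{d+r}+h^{1-H}\nu(I)+h^{-H}(b^d/N)^{1/2}\}.$$

Off the exceptional event, these residuals are the coordinates of $\hat\Sigma(\hat\beta-\beta)$. On that event, the projection in step 4 keeps the error bounded. Integrating over $I$ and summing over the $b^{-d}$ cubes, we obtain

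$$E\int_{\mathcal X}|\hat\gamma-\nabla g|\,dx\le C\{b^r+h^{1-H}+(Nb^dh^{2H})^{-1/2}\}.\tag{7}$$

Let $\kappa>0$ be a small constant.

For (i), take $b\asymp N^{-1/(2q+d)}$ and $h=\kappa b^{(q-r)/H}$. Since $q-r\ge1$, we have $h^H/b\le\kappa^H$. Since $q-r\ge rH/(1-H)$, we have $h^{1-H}\le b^r$. The last term in (7) is also of order $b^r$.

For (ii), let $\varepsilon=N^{-r/(4r+d)}+(N\tau)^{-r/(2r+d)}$. If $\varepsilon\ge1$, the zero estimator suffices. Otherwise take $\varepsilon^{1/r}\le b\le2\varepsilon^{1/r}$ and $h=\kappa\min\{\tau,b^{2r}\}$. Then $h^{1/2}\le\kappa^{1/2}b^r\le\kappa^{1/2}b$ and $Nb^dh\ge\kappa b^{-2r}$. So (7) is $O(\varepsilon)$. ∎

### B.3. The upper bound in Theorem 3

For $\theta\ne\theta'$ in $\Theta$, put $u=g_\theta-g_{\theta'}$. Its first and second derivatives are bounded by $C|\theta-\theta'|$. On $\mathcal X$, the norm $|\nabla g_\theta|$ is bounded below, and

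$$\log|\nabla g_\theta(x)|=\log|\alpha|+\alpha_0+\alpha^\top x.$$

Thus $\|\nabla u\|_{L^2(\mathcal X)}$ controls first $|\alpha-\alpha'|$ and then $|\alpha_0-\alpha_0'|$. That is, $\|\nabla u\|_{L^2(\mathcal X)}\ge c|\theta-\theta'|$.

Divide $\mathcal X$ into cubes of a fixed small side $b_0$, and let $F=\sum_I1_I\nabla u(x_I)/|\theta-\theta'|$. Lemma 2(c), with $k=1$, gives

$$\bar B(F,u)\ge(c-Cb_0-Ch^H)|\theta-\theta'|.$$

The field $F$ is a combination, with bounded coefficients, of the finite family $\mathcal A=\{1_Ie_i\}$, where the $e_i$ are the coordinate vectors. For small $b_0$ and $h$, it follows that

$$\max_{F\in\mathcal A}|\bar B(F,g_\theta-g_{\theta'})|\ge c|\theta-\theta'|.\tag{8}$$

Let $\hat\theta$ minimize $\max_{F\in\mathcal A}|\hat U(F)-\hat B(F,g_{\theta'})|$ over $\theta'\in\Theta$. With $\theta$ the true value, put

$$\Omega=\sup_{\theta'\in\Theta}\max_{F\in\mathcal A}|\hat U(F)-\hat B(F,g_{\theta'})-\bar B(F,g_\theta-g_{\theta'})|.$$

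By (8), $c|\hat\theta-\theta|\le2\Omega$.

To bound $\Omega$, expand $g_{\theta'}=e^{\alpha_0'}\sum_l(\alpha')^l\chi^l/l!$, and note that $\|\nabla\chi^l\|_\infty\le C^{|l|}$. Applying Lemma 2(b) term by term gives

$$E\sup_{\theta'}|(\hat B-\bar B)(F,g_{\theta'})|\le CN^{-1/2}.$$

With Lemma 2(a), this yields

$$E|\hat\theta-\theta|\le C(h^{1-H}+h^{-H}N^{-1/2}).$$

Take $h=\kappa N^{-1/2}$ if $H\ne1/2$, and $h=\kappa\min\{\tau,N^{-1/2}\}$ if $H=1/2$. If $\rho_N(\tau)=1$, use any fixed point of $\Theta$ instead. In each case the error is $O(\rho_N(\tau))$.

Finally,

$$\pi_w=E\Big[w_T1\{T\le1\}-\int_0^{T\wedge1}w_t\,g_\theta(X_t)\,dt\Big].\tag{9}$$

Replacing the expectation by a sample mean and $\theta$ by $\hat\theta$ gives mean absolute error at most $C(N^{-1/2}+E|\hat\theta-\theta|)=O(\rho_N(\tau))$. ∎

## Appendix C: Lower bounds

### C.1. Three ways to hide a change in the transient term

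**Lemma 3.** *There is a $\delta_0>0$ with the following property. Fix a continuous $g_0$ with $0\le g_0\le\Lambda$, and fix $0<\delta\le\delta_0$. Let $u$ range over the $C^2$ functions with $g_0+u\ge0$, $\|u\|_\infty\le\delta$ and $\|\nabla u\|_\infty\le\delta$. For each bound below, there is a family of models indexed by $u$, satisfying (R) and with transient terms $g_0+u$, whose laws $P_u$ of $O^\tau$ obey that bound.*

*(a) $\mathrm{KL}(P_u\|P_0)\le C\|u\|_\infty^2$.*

*(b) $\mathrm{KL}(P_u\|P_0)\le C\delta^{2/(1-H)}$.*

*(c) $\mathrm{KL}(P_u\|P_0)\le C\tau\delta^2$, provided $H=1/2$ and the Laplacian satisfies $\|\Delta u\|_\infty\le\delta_0$.*

*The models do not depend on $\tau$.*

*Proof.* In (a) and (b), take $X\sim Q_H$ and let the wear be a function of the covariate history. Consider two hazards $\lambda,\lambda'\ge V/4$ of this kind. Revealing the whole path can only increase the divergence, so

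$$\mathrm{KL}\le E\int_0^1S_t\Big(\lambda_t\log\frac{\lambda_t}{\lambda_t'}-\lambda_t+\lambda_t'\Big)dt\le\frac4V\,E\int_0^1(\lambda_t-\lambda_t')^2dt.\tag{10}$$

*(a)* Take $\mu=V/2$ in every model.

*(b)* We let the wear absorb a moving average of $u(X)$. Set $X_t=X_0$ for $t<0$. Define $h$ by $h^{1-H}=8\sqrt d\,\delta/V$, which gives $h\le1$ for small $\delta_0$. Put

$$y_t=\frac1h\int_{t-h}^tu(X_s)\,ds,\qquad a_t=\frac\delta h\int_0^t|X_s-X_{s-h}|\,ds,$$

and let $\sigma=\inf\{t:a_t\ge V/4\}\wedge1$. Neither $a$ nor $\sigma$ depends on $u$. Define

$$\mu_t^u=V/2+a_{t\wedge\sigma}-y_{t\wedge\sigma}.$$

Since $|y'|\le a'$, this process is nondecreasing. It lies in $[V/4,V]$ if $\delta_0\le V/4$. The hazards for $u$ and for $0$ differ by $u(X_t)-y_{t\wedge\sigma}$, and

$$E\int_0^1\{u(X_t)-y_{t\wedge\sigma}\}^2dt\le d\,\delta^2h^{2H}+4\delta^2P(\sigma<1).\tag{11}$$

Let $Y$ be the $L^2[0,1]$ norm of the centered Gaussian process $h^{-H}(X_s-X_{s-h})$. Then $EY\le\sqrt d$ and $a_1\le VY/(8\sqrt d)$. So $\sigma<1$ forces $Y\ge2\sqrt d$.

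The coordinates of that process are independent. By the covariance formula for fractional increments, the covariance of each coordinate is bounded in absolute value by

$$C\min\{1,(h/|s-s'|)^{2-2H}\}\le C(h/|s-s'|)^{1-H}.$$

By Schur's test, the covariance operator has norm $\varsigma^2\le Ch^{1-H}$. The Gaussian concentration inequality $P(Y\ge EY+x)\le e^{-x^2/(2\varsigma^2)}$ now gives

$$P(\sigma<1)\le\exp(-ch^{H-1})\le Ch^{2H}.$$

Since $\delta^2h^{2H}\asymp\delta^{2/(1-H)}$, (10) and (11) prove (b).

*(c)* Let $Q=Q_{1/2}$. For $u=0$, take $X\sim Q$ and $\mu=V/2$. Then $P_0=P^\tau_{Q,\ell}$ with $\ell_t=V/2+g_0(X_t)$.

For other $u$, apply Theorem 1 with $g=g_0+u$. Here $m_t=V/2-u(X_t)$ lies in $[V/4,3V/4]$. By Itô's formula, $\Xi$ has drift

$$m(V-m)-\tfrac12\Delta u(X)\ge3V^2/16-\delta_0/2,$$

which is nonnegative for small $\delta_0$. Its martingale part satisfies $\langle M\rangle_1\le\delta^2$. The constructed model satisfies (R) by the choice of $K_0$, and Lemma 1 gives the bound. ∎

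We use the following standard testing bounds [Tsybakov (2009), Theorems 2.2 and 2.5]. Suppose that models $0,\dots,n$ have targets at pairwise distance at least $s$. Suppose also that the divergence of each sample law from that of model $0$ is at most $1$ if $n=1$, or at most $(\log n)/10$ if $n\ge2$. Then the minimax risk is at least a universal constant times $s$.

### C.2. The lower bound in Theorem 2

Let $g_0=\Lambda/2$, and let $\psi\ne0$ be a smooth function supported in $(0,1)^d$. Take $b\le1/8$ with $1/b$ an integer, and let $x_I$ be the lower corner of the cube $I$. For $\omega\in\{0,1\}^{b^{-d}}$, put

$$u_\omega(x)=\epsilon\,b^{1+r}\sum_I\omega_I\,\psi\big((x-x_I)/b\big).$$

For a small constant $\epsilon$, every $g_0+u_\omega$ lies in $\mathcal G_r$. Moreover,

$$\|u_\omega\|_\infty\le C\epsilon b^{1+r},\qquad\|\nabla u_\omega\|_\infty\le\delta:=C\epsilon b^r,\qquad\|\Delta u_\omega\|_\infty\le C\epsilon b^{r-1}.$$

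The Varshamov–Gilbert lemma [Tsybakov (2009), Lemma 2.9] gives $\omega^0=0,\omega^1,\dots,\omega^n$, with $n\ge2^{b^{-d}/8}$, that differ pairwise in at least $b^{-d}/8$ coordinates. The corresponding gradients are at $L^1(\mathcal X)$ distance at least $c\epsilon b^r$.

For small $\epsilon$, parts (a), (b) and (c) of Lemma 3 give $N\,\mathrm{KL}\le(\log n)/10$ under the respective conditions

$$Nb^{2r+2+d}\le1,\qquad Nb^{2r/(1-H)+d}\le1,\qquad N\tau b^{2r+d}\le1.$$

The third case requires $H=1/2$, and it uses $r\ge1$ to bound $\Delta u_\omega$. Taking the largest admissible $b$ in each case yields lower bounds of orders

$$N^{-r/(2r+2+d)},\qquad N^{-r/(2r/(1-H)+d)},\qquad\min\{1,(N\tau)^{-r/(2r+d)}\}.$$

The first two give (i), and the last two give (ii). ∎

### C.3. The lower bound in Theorem 3

Fix an interior point $\theta^0$ of $\Theta$, and let $\theta^1=\theta^0+(\epsilon,0)$. Put $g_0=g_{\theta^0}$ and $u=(e^\epsilon-1)g_0$, so that $g_0+u=g_{\theta^1}$. Then $u\ge c\epsilon$, and $u$ and its first two derivatives are bounded by $C\epsilon$.

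For a small constant $\kappa$, use Lemma 3(b) with $\epsilon=\kappa N^{-(1-H)/2}$. If $H=1/2$, also use Lemma 3(c) with $\epsilon=\kappa\min\{1,(N\tau)^{-1/2}\}$. In each case $N\,\mathrm{KL}\le1$. This proves the lower bound for $\theta$.

By (9), the value of $\pi_1$ in the model with $g_0$ exceeds its value in the model with $g_0+u$ by at least

$$E_u\int_0^{T\wedge1}u(X_t)\,dt-C\,\mathrm{TV}\ \ge\ c\epsilon-C\,\mathrm{TV}.$$

Here $\mathrm{TV}$ is the total variation distance between the two laws of a single record $O^0$. In case (c) it is zero. In case (b), Pinsker's inequality bounds it by $C\epsilon^{1/(1-H)}$. For small $\kappa$, the two values of $\pi_1$ therefore differ by at least $c\epsilon/2$, and the same testing bound applies. ∎
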